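# Reducing Nonseparable Piecewise Quadratic Convex Programs with Chain Constraints Faster than Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies convex programs on a chain in which both the variables and the differences of consecutive variables carry finite bounds and convex piecewise quadratic costs. The class contains dynamic lot sizing with such production, holding and backorder costs, and Lipschitz isotonic regression. A deterministic reduction procedure solves a program with $n$ cost pieces exactly in $O(n(\log\log n)^2)$ arithmetic operations and comparisons. If the costs are piecewise linear, it needs $O(n\log\log n)$. To my knowledge, no bound below $n\log n$ has been published for either class.

## 1. Introduction

Let the nodes $1,\dots,N$ form a chain, with a decision variable $x_i$ at node $i$. The problem is

$$\text{(P)}\qquad \text{Min}\quad \sum_{i=1}^N h_i(x_i)+\sum_{i=2}^N p_i(x_i-x_{i-1})$$

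$$\text{(1)}\qquad \text{st}\quad \alpha_i\le x_i-x_{i-1}\le\beta_i\qquad\text{for } i=2,\dots,N,$$

$$\text{(2)}\qquad l_i\le x_i\le u_i\qquad\text{for } i=1,\dots,N.$$

The intervals in (1) and (2) are nonempty and bounded. Each $h_i$ and $p_i$ is continuous, convex and piecewise quadratic on its interval, and its pieces are listed in order. Strict convexity and differentiability are not assumed. Let $n$ be the total number of pieces. Time means the number of arithmetic operations, comparisons and pointer operations.

**Theorem.** *A deterministic procedure finds an optimal solution of problem (P), or shows that (P) is infeasible, in $O(n(\log\log n)^2)$ time. If all $h_i$ and $p_i$ are piecewise linear, the time is $O(n\log\log n)$.*

The idea is as follows. The optimality conditions can be followed from left to right, which gives an ordered family of trajectories. The breakpoints of the costs are ordered along this family, and one trajectory near the middle would settle a constant fraction of them. But a trajectory through a given breakpoint is found by solving the part of the problem to its left. Dynamic programming avoids this circularity by sorting all the breakpoints.

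We instead narrow the family by looking ahead at every scale and following the largest group of breakpoints. A wrong turn discards so many breakpoints that it pays for its own correction. Hence breakpoints change status only $O(n)$ times in total, and each change can be handled inside a block of $O(\log n)$ breakpoints.

Veinott (1964) studied production planning with convex costs. Tang (1988) sought a faster method for it, and proposed reducing convex programs with tree constraints to at most $N$ box-constrained subproblems. All three of his nonseparable applications have the form (P). The journal version (Tang, 1990) treats separable objectives.

Several $O(n\log n)$ bounds are known. Ahuja and Hochbaum (2008) gave one for capacitated lot sizing with linear costs, and Booth and Tarjan (1993) gave one for linear-cost flows in series-parallel networks. Agarwal, Phillips and Sadri (2010) gave one for Lipschitz isotonic regression, using search trees that store affine maps. Tamir (1993) gave a strongly polynomial algorithm for quadratic series-parallel flows.

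The closest result is that of Kolmogorov, Pock and Rolínek (2016). They assume that each $p_i$ is linear on either side of a single kink at zero. On a chain they obtain $O(n)$ time for quadratic $h_i$, $O(n\log\log n)$ for piecewise linear $h_i$, and $O(n\log n)$ for piecewise quadratic $h_i$. Under their assumption, each level set of the solution can be found separately. That property fails in general once production is capacitated or has a curved cost, and it is not used here.

Three standard tools are used: prune and search (Megiddo, 1983), interleaved searches (Even and Shiloach, 1981), and the bridge search of Overmars and van Leeuwen (1981). The new ingredient is the narrowing procedure of Section 3.4 and its analysis.

Section 2 lists applications. Section 3 develops the procedure and proves the Theorem. Section 4 discusses its limits.

## 2. Applications of problem (P)

### 2.1 Dynamic lot sizes

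Let $x_i$ be the cumulative production through period $i$, and add an initial variable fixed at zero. Then $p_i$ is the production cost, $\alpha_i=0$, and $\beta_i$ is the capacity. The function $h_i$ is the holding or backorder cost, shifted by the cumulative demand. The bounds (2) limit storage and backlog, and they fix the total production.

This is Tang's problem (T) with capacities added. Suppose each cost has a bounded number of pieces. Then the Theorem gives $O(N\log\log N)$ time for convex piecewise linear costs and $O(N(\log\log N)^2)$ for convex piecewise quadratic costs.

### 2.2 Capacity planning and quality improvement

In Tang's other two models, $x_i$ is a capacity or a quality level and $p_i$ is the cost of raising it. The Theorem applies whenever the costs are convex and piecewise quadratic.

### 2.3 Regression and tridiagonal programs

Lipschitz isotonic regression has $h_i(t)=(t-d_i)^2$, $p_i=0$, $\alpha_i=0$ and a given $\beta_i\ge0$. The smallest and largest observations serve as the bounds (2). Weighted absolute, quantile and Huber losses fit in the same way.

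Problem (P) also covers the minimization, over a bounded box, of $x^{\mathsf T}Ax$ plus separable convex piecewise quadratic terms, where $A$ is tridiagonal and positive definite. Change the signs of variables so that the off-diagonal entries are nonpositive. Then $d=A^{-1}\mathbf 1$ is positive and is found in linear time. Substituting $x_i=d_i\xi_i$ gives

$$x^{\mathsf T}Ax=\sum_i d_i\xi_i^2+\sum_{i\ge2}|A_{i-1,i}|\,d_{i-1}d_i\,(\xi_i-\xi_{i-1})^2 .$$

## 3. Convex program with chain constraints (P)

### 3.1 Links and trajectories

Let $K$ be the sum of the Lipschitz constants of all the costs on their intervals, and put $M=2K+1$. Extend $h_i$ to a convex function $\bar h_i$ on the real line, with slope $-M$ below $l_i$ and slope $M$ above $u_i$. Put $p_i=+\infty$ outside $[\alpha_i,\beta_i]$.

The graphs of $\partial\bar h_i$ and $(\partial p_i)^{-1}$ are nondecreasing polygonal curves that begin and end with horizontal rays. Each is therefore a constant plus a sum of *ramps*, one for each nonhorizontal edge. A ramp is a curve in the $(t,v)$ plane with three pieces:

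- the lower ray $t\le a$, $v=0$;
- the middle segment from $(a,0)$ to $(a',v')$, where $a\le a'$ and $v'>0$;
- the upper ray $t\ge a'$, $v=v'$.

The ends of the middle segment are the ramp's *corners*. Write $a(e)$ for the abscissa of a corner $e$. The middle segment may be vertical, and for piecewise linear costs it always is.

Call each constant or ramp a *link*. Number the links $1,\dots,m$, taking those of $\partial\bar h_1,(\partial p_2)^{-1},\partial\bar h_2,\dots,\partial\bar h_N$ in this order. Then $m=O(n)$.

Links act on states $z=(x,y)$. A link of $\partial\bar h_i$ is an *$x$-link*: its input is $t=x$, and it adds to $y$ an increment $v$ such that $(t,v)$ lies on its curve. A link of $(\partial p_i)^{-1}$ is a *$y$-link*: its input is $t=y$, and it adds its increment to $x$. On a nonvertical piece, a link acts by an invertible affine map whose linear part is

$$\text{(3)}\qquad \begin{pmatrix}1&0\\ \sigma&1\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}1&\sigma\\ 0&1\end{pmatrix},\qquad \sigma\ge0 .$$

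A *trajectory* is a sequence of states $z_0,\dots,z_m$ produced in this way from some $z_0=(\lambda,0)$. It determines a vector $(x_1,\dots,x_N)$, where $x_i$ is the first coordinate of the state at the links of $\partial\bar h_i$.

**Proposition 1.** *If (P) is feasible, every trajectory whose final state has $y=0$ determines an optimal solution of (P).*

**Proof:** Let $y^i$ be the second coordinate after the links of $\partial\bar h_i$, and let $y^0=0$. Then

$$y^i-y^{i-1}\in\partial\bar h_i(x_i),\qquad y^{i-1}\in\partial p_i(x_i-x_{i-1}).$$

Add the corresponding subgradient inequalities. The linear terms cancel because $y^0=y^N=0$. Hence $x$ minimizes $\sum\bar h_i+\sum p_i$.

Suppose that the largest violation of (2) by $x$ is $\delta>0$. Take a feasible $w$ and put

$$x'_i=\max\{x_i-\delta,\ \min\{w_i,\ x_i+\delta\}\}.$$

Constraints (1) are preserved by uniform translations and by componentwise maxima and minima. So $x'$ satisfies (1), and by the choice of $\delta$ it satisfies (2). Moving from $x$ to $x'$ saves a penalty of at least $M\delta$ and raises the other costs by at most $2K\delta$. This contradicts the minimality of $x$. ||

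### 3.2 The order of the corners

We now define a linear order $\prec$ on the corners. The procedure will discover only a small part of it.

Begin with two *marks* $\bot\prec\top$, with initial states $(-R,0)$ and $(R,0)$, where

$$R=1+\max_i\max(|l_i|,|u_i|)+\sum_i\max(|\alpha_i|,|\beta_i|).$$

Any trajectory from the first has $x_i<l_i$ for all $i$, and so ends with $y<0$. Any trajectory from the second ends with $y>0$.

Treat the links in turn. Before link $j$, each existing mark $c$ has a trajectory through links $1,\dots,j-1$. Let $t(c)$ be its input to link $j$. Do the following.

- Extend each existing trajectory by the smallest increment that link $j$ allows.
- Place each corner $e$ of link $j$ after the marks with $t(c)\le a(e)$ and before those with $t(c)>a(e)$. The lower corner precedes the upper one.
- If $e$ falls between consecutive old marks $d\prec d'$, it becomes a mark. Its trajectory is the unique convex combination of theirs that has input $a(e)$, extended through the point $e$.

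Corners that fall before $\bot$ or after $\top$ get no trajectory, and their order among themselves is immaterial. Write $z_j(c)$ for the state of mark $c$ after link $j$.

**Proposition 2.** *The construction is well defined, and the following hold after each link.*

*(a) The initial value $\lambda$, every increment, and hence both coordinates of every state, are nondecreasing along the order of the marks.*

*(b) Let $d\prec d'$ be consecutive marks. On each ramp treated so far, both trajectories lie on the lower, middle or upper piece, according as zero, one or two of its corners are $\preceq d$.*

**Proof:** Use induction on $j$. By (a), the inputs $t(c)$ are nondecreasing, so the new corners can be placed. By (b), a convex combination of consecutive trajectories is a trajectory, and it lies on the same pieces as they do. This preserves (a) and (b) for the earlier links.

On link $j$, the old marks before the lower corner have $t\le a$ and increment zero. Those between the corners have $a<t\le a'$, and those after the upper corner have $t>a'$. Each corner lies on both pieces that meet there. This gives (a) and (b) for link $j$. ||

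A *gap* $G=(g,g')$ is a pair of marks $g\prec g'$, not necessarily consecutive. A corner is *live* in $G$ if it lies strictly between them. A link with no live corner is *dead*. By Proposition 2, all marks from $g$ to $g'$ use one common piece of a dead link. That piece is determined by the number of its corners that are $\preceq g$.

Suppose links $1,\dots,j$ are dead in $G$. Define lines $\ell_0,\dots,\ell_j$, starting from $\ell_0=\{y=0\}$. If link $i$ is dead on a nonvertical piece, $\ell_i$ is the image of $\ell_{i-1}$ under its affine map. If it is dead on a vertical piece with abscissa $a$, then $\ell_i$ is the line on which its input coordinate equals $a$.

**Proposition 3.** *Let $G=(g,g')$ be a gap.*

*(a) Let $c$ be a corner of link $i$ with $g\preceq c\preceq g'$, and let $j>i$. A corner $e$ of link $j$ precedes $c$ exactly when the input of $z_{j-1}(c)$ exceeds $a(e)$. Moreover, link $j$ is not dead on a vertical piece.*

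*(b) Let links $1,\dots,j-1$ be dead, and let $e$ be a corner of link $j$. Suppose that $e$ is live, or that link $j$ is dead on a vertical piece. Then $z_{j-1}(e)$ is the unique point of $\ell_{j-1}$ with input $a(e)$.*

**Proof:** The first claim of (a) is the placement rule. It shows that no older mark separates the two corners of a vertical piece. This gives the second claim.

For (b), consider the marks that existed before link $j$. None is live, so two consecutive ones $d,d'$ enclose $G$. In both cases $e$ was placed between them. By Proposition 2(b), their states after link $j-1$ lie on $\ell_{j-1}$. Their inputs satisfy $t(d)\le a(e)<t(d')$. So the input is not constant on this line, and the stated point is the convex combination that defines $z_{j-1}(e)$. ||

By (a), no dead vertical piece comes after a live link. We can therefore describe links $1,\dots,s$ in a gap by a *list*, which consists of:

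- an entry line $\ell_i$, for an initial run of dead links that includes all dead vertical pieces up to $s$;
- the live links in order, with a record of which corners are live;
- one composite affine map for each remaining run of dead links.

We call $s$ the *end* of the list and the number of live corners its *size*. Three operations take time linear in the size, plus a constant.

*Shooting.* Given a state of a live corner $c$ at or after its own link, carry it to the end of the list. By Proposition 3(a), this compares $c$ with every live corner on the way.

*Starting.* For a live corner of the first live link, compute its state by Proposition 3(b).

*Restricting.* Given which live corners lie before, inside and after a smaller gap, form the list of that gap. Compose the maps of the newly dead links, and restart the entry line at any newly dead vertical piece.

In particular, a list of bounded size can be ordered completely in constant time, with the end states of all its corners. Start the first corner, shoot it, restrict to each side of it, and repeat.

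### 3.3 Blocks

Fix a power of two $k\ge2$. Cut a list into *blocks* of consecutive links, each with at most $k$ live corners. The list is *packed* if any two consecutive blocks together have more than $k$. A packed list of size $w$ has at most $2w/k+1$ blocks.

Let $c$ be a live corner whose link comes before a given block, and suppose its state at the entrance of the block is known. To *raise* the block to $c$ is to remove, one at a time, its live corners that precede $c$, and to compute the state of $c$ at the exit. To *lower* it to $c$ is to do the same with the corners that follow $c$. Put

$$\Delta=\log_2k\ \text{ for piecewise linear costs},\qquad \Delta=(\log_2k)^2\ \text{ otherwise}.$$

**Proposition 4.** *A block can be built, or converted back to a plain list, in $O(k)$ time. It can be raised or lowered in time $O(\Delta)$, plus $O(\Delta)$ for each corner removed. The previous version of the block remains available.*

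**Proof:** We describe raising. Lowering uses a second copy of the structure, with the last live corners and the reversed tests $t>a(e)$. Both copies are updated at every removal.

Give each live link the *test* $t\le a(e)$, where $e$ is its first live corner. Give it also the affine map of the piece just below $e$. If the trajectory of $c$ passes the test, it follows that map. If it fails, then $e\prec c$. When the piece below $e$ is vertical, its lower corner precedes $c$, so the test must fail, and we use the identity map as a placeholder.

It therefore suffices to push the entrance state through these maps, find the first failed test, remove that corner, and repeat until no test fails.

Put the live links and the intervening maps at the leaves of a balanced binary tree. Each tree node stores the composite of its maps. A link that dies stays as a leaf without a test. We will store constant additional data at each node so that, at height $h$, two tasks take $O(h+1)$ time:

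(i) deciding whether a given entrance state passes all the tests below the node;

(ii) computing the node's data from those of its descendants.

Then the first failed test is found by descending the tree, applying (i) to each left child. A removal needs (ii) along one path, which we copy rather than overwrite. Both cost $O(\log^2k)$. Building the tree costs the sum of $h+1$ over its nodes, which is $O(k)$.

Consider the tests of the $x$-links. Those of the $y$-links are handled separately, with the coordinates exchanged. By (3), the map from a node's entrance to any later position has a matrix $\left(\begin{smallmatrix}A&B\\ C&D\end{smallmatrix}\right)$ with nonnegative entries, $A,D\ge1$ and determinant one. A further link either leaves $B/A$ unchanged or changes it to

$$\frac{B+\sigma D}{A+\sigma C}\ \ge\ \frac BA .$$

So, in entrance coordinates, the tests read $x\le\gamma-\rho y$, with $\rho$ nondecreasing from left to right. Call the minimum of their right sides the *envelope*.

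Let $F_1,F_2$ be the envelopes of the left and right children in these coordinates, and let $\rho_0$ be the value of $B/A$ between the children. Then

$$\text{(4)}\qquad F_1(y)+\rho_0y\ \text{ is nondecreasing},\qquad F_2(y)+\rho_0y\ \text{ is nonincreasing}.$$

Put $y^*=\inf\{y:F_1(y)\ge F_2(y)\}$. If $y^*$ is finite, the node stores the *bridge* $(F_1(y^*),y^*)$. Its envelope is the left child's below $y^*$ and the right child's above. If $y^*$ is infinite, or a child has no tests, the node records a child whose tests imply all the others.

For (i), one comparison selects the child whose tests are decisive. We transform the state to that child's entrance and continue.

For (ii), descend the two subtrees together, converting their bridges to the coordinates of the node being computed. In these coordinates too, a bridge is a common point of two envelopes whose difference is nondecreasing. So it still separates the ranges where the left and right children give the envelope. At a node without a bridge, move to the recorded child.

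Otherwise, let $F_1,F_2$ now denote the envelopes of the two current nodes, and let $y_1,y_2$ be their bridge ordinates. Property (4) still holds. There are two cases.

(Case a) $F_1(y_1)+\rho_0y_1\ge F_2(y_2)+\rho_0y_2$. By (4), $F_1\ge F_2$ at the larger of $y_1,y_2$. Replace the node with that ordinate by its left child.

(Case b) The opposite strict inequality holds. Then $F_1<F_2$ at the smaller of $y_1,y_2$. Replace the node with that ordinate by its right child.

In each case $F_1-F_2$ stays nondecreasing and is unchanged on the closed half-line that determines $y^*$. So $y^*$ is preserved. If one current node is a leaf, give it the other's ordinate and move the other. After $O(h)$ steps two lines remain, and they determine $y^*$ and the bridge.

For piecewise linear costs, all the maps are translations and all the envelopes are constants. Storing these constants makes (i) and (ii) take constant time. ||

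### 3.4 Narrowing a gap

The procedure in Table I takes a number $b=2^jk$ and a packed list $W$ for a gap $(g,g')$. The size of $W$ must be between $51b$ and $52b$. The procedure returns:

- a smaller gap $(c,c')$, whose new endpoints are corners of $W$;
- its packed list, with the same end as $W$;
- the states of the new endpoints at that end;
- the removed corners, in two linked lists according to their side.

Call $(g,c)$ and $(c',g')$ the *outer gaps*, omitting either one if its endpoints coincide.

> **Procedure Narrow$(W,b)$**
>
> **Step 1: [Base]** If $b=k=2$, order $W$ completely and return the gap between two consecutive middle corners. If $b=k>2$, repack $W$ with block size 2, run Narrow$(W,b)$ with that block size, repack with block size $k$, and return.
>
> **Step 2: [Recursion]** Let the *front* be the shortest initial sequence of blocks of the current list with at least $51b/2$ corners. Let the *rear* be the remaining blocks. Save the front's entry line and block pointers, and call Narrow$(\text{front},b/2)$. The gap it returns and its outer gaps are the *candidates*.
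>
> **Step 3: [Look ahead]** For each candidate, raise the rear to its lower endpoint and lower the rear to its upper endpoint, wherever that endpoint is new. Interleave these computations, one removal at a time. Choose the candidate that finishes with the fewest removals, and abandon the others.
>
> **Step 4: [Join]** If an outer gap was chosen, restrict the saved front to it and build new blocks. Otherwise use the list returned in Step 2. Append the processed rear. While two consecutive blocks have at most $k$ corners together, rebuild them as one. The chosen candidate becomes the current gap.
>
> **Step 5:** If at least $b$ corners of $W$ have been removed, return. Otherwise go to Step 2.
>
> *Table I*

The states needed in Step 3 are those returned in Step 2, and Step 3 carries them to the end of $W$. The restriction in Step 4 uses the returned lists of removed corners. Call one execution of Steps 2 to 4 a *round*.

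**Proposition 5.** *A call has at most two rounds. At least $b$ corners of $W$ are not live in the returned gap. For each outer gap, at least $8b$ corners of $W$ are not live in it.*

**Proof:** Use induction on $b$, first for $k=2$ and then for general $k$. If $b=k=2$, the returned gap has no live corner of $W$, and each outer gap excludes at least $51\ge 8b$. The other base case is the statement for block size 2.

Let $b\ge2k$. At the start of a round the current list has more than $50b$ corners. The front has at least $51b/2$ corners and at most $51b/2+k\le26b$, so the recursive call is legitimate. By induction, every candidate excludes at least $b/2$ corners of the front. Hence two rounds suffice.

The rear has at least $24b$ corners, and each is live in exactly one of at most three candidates. So the chosen candidate keeps at least $8b$ of them. After the last round, these corners are live in the returned gap, and hence in neither outer gap. ||

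The difference between $b$ and $8b$ in Proposition 5 pays for the rebuilding in Step 4.

**Proposition 6.** *If $k\ge\log_2b$, then Narrow$(W,b)$ takes $O(b\Delta)$ time.*

**Proof:** We first allow any $k$. Define the *charge* of a round as the sum of:

- the charge of its recursive call;
- the number $d$ of corners removed from the rear for the chosen candidate;
- the size of the front, if an outer gap is chosen.

The charge $Q$ of a call is the sum over its rounds, and is zero for a base call. We claim that a call which removes $E$ corners of its input has

$$\text{(5)}\qquad Q\le52\min\{E,\,4b\}.$$

Consider a round with charge $q$ that removes $r$ corners from the current list. Suppose its recursive call removed $E'$. By induction, that call has charge at most $52E'$, and also at most $104b$.

If the returned gap is chosen, then $r=E'+d$, so $q\le52r$. If an outer gap is chosen, Proposition 5 gives $r\ge4b+d$, and

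$$q\le104b+d+26b\le52r .$$

Summing over the rounds gives $Q\le52E$.

In either case, the front and rear together have at most $52b$ corners, so $q\le104b+52b=156b$. If there are two rounds, the first removes fewer than $b$ corners and has charge less than $52b$. Hence $Q\le208b$, which proves (5).

Now let $b=2^Jk$. There are at most $2^{J-j}$ calls with parameter $2^jk$, and each has $O(2^j)$ blocks. Outside the base calls, the time has three parts.

*Visiting blocks.* Copying block pointers and passing through blocks costs $O(2^j\Delta)$ per call. The total is $O(J2^J\Delta)$.

*Removing corners and rebuilding fronts.* Each candidate in Step 3 makes at most $d+1$ removals. Rebuilding a front takes time linear in its size. By (5), the total is $O(b\Delta)$.

*Merging blocks.* A merge costs $O(k)$ and reduces the number of current blocks by one. A saved front is only read, and its blocks never become current again. Other than by merging, new blocks arise only in the input, the base calls and the rebuilt fronts. By (5), there are $O(b/k)$ of these in all. So merging costs $O(b)$.

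For $k=2$, each base call takes constant time, and the total is $O(b\log b)$. For general $k$, it follows that each of the at most $b/k$ base calls takes $O(k\log k)$ time. The total is therefore

$$O\big(b\Delta+(b/k)\Delta\log b+b\log k\big),$$

which is $O(b\Delta)$ when $k\ge\log_2b$. ||

### 3.5 The reduction procedure

Table II maintains a gap $(g,g')$, its list with end $m$, and the final states of $g$ and $g'$. The final value of $y$ is nonpositive for $g$ and nonnegative for $g'$. We call this the *sign condition*.

> **Reduction Procedure**
>
> **Step 1:** Form the links. Compute the trajectories of $\bot$ and $\top$, and the list of the gap between them.
>
> **Step 2: [Splitting]** Let $w$ be the size of the list. If $w=0$, go to Step 4. If $w<1000$, start the first live corner. Otherwise let $k$ be the least power of two with $k\ge\log_2w$, and choose $b=2^Jk$ with $52b\le w<104b$. Pack the list, and run Narrow with parameter $b$ on its shortest initial sequence of blocks with at least $51b$ corners.
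>
> **Step 3: [Reduction]** Shoot the one or two corners obtained in Step 2 to link $m$. They divide the gap into two or three gaps. Restrict the list to one that satisfies the sign condition, and go to Step 2.
>
> **Step 4: [Recovery]** Take a convex combination of $z_m(g)$ and $z_m(g')$ with $y=0$, and recover its trajectory backward. If the resulting vector satisfies (2), return it. Otherwise report infeasibility.
>
> *Table II*

**Proof of the Theorem:** Step 1 takes $O(n)$ time, and its gap satisfies the sign condition.

For $w\ge1000$ we have $52k\le w$, so $b$ exists. By Proposition 6, Step 2 takes $O(w\Delta)$ time, with $k=O(\log n)$. Step 3 takes $O(w)$ time. Indeed, Narrow reports the side of each corner in its input, and shooting gives the sides of the remaining corners.

By Proposition 5, whichever gap is kept loses at least $b>w/104$ corners. So the sizes decrease geometrically, and these iterations take $O(n\Delta)$ time in all. The iterations with $w<1000$ each remove a corner and take constant time in total.

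In Step 4, every link is dead. The trajectories of $g$ and $g'$ lie on the same piece of every link, so the chosen convex combination of them is a trajectory. Its final state has $y=0$.

To recover it, compute the lines $\ell_0,\dots,\ell_m$ of the final gap, and then go backward through the links. At a nonvertical piece, invert the affine map. At a vertical piece of link $j$, the two corners have the same state before link $j$, and they enclose the gap. By Proposition 2(a), $g$ and $g'$ have that state too. Proposition 3(b) computes it from $\ell_{j-1}$. Thus Step 4 takes $O(n)$ time.

The resulting vector always satisfies (1). If (P) is feasible, Proposition 1 shows that it is optimal. If (P) is infeasible, it must violate (2).

Finally, $\Delta=O((\log\log n)^2)$ in general, and $\Delta=O(\log\log n)$ for piecewise linear costs. ||

## 4. Concluding Remarks

Two assumptions are essential to the proof. The costs are piecewise quadratic, so that a run of dead links compresses to one affine map. The underlying tree is a chain, so that a trajectory can be extended without solving a side branch. The bounds count arithmetic operations rather than bit operations. The constants were chosen for ease of checking, and no claim is made about practical speed.

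The proof does not use the pooling rule of Tang (1988), which needs some restriction on the objective. For example, minimize

$$x_1^2+(x_2-x_1+1)^2+(x_3-3x_2+2x_1-1)^2$$

subject to $-5\le x_1\le x_2\le x_3\le5$. The minimizer over the box alone is $(0,-1,-2)$, so the rule sets $x_2=x_3$. The unique optimum is $(0,0,1)$.

In summary, Tang's three nonseparable models can be solved exactly in $o(n\log n)$ time when their costs are convex and piecewise quadratic. I have not shown that the bounds are optimal. By (5), the reduction makes only $O(n)$ removals outside the base calls. The remaining factor comes from the blocks and the base calls, so those are the places to look for a linear bound. It is also open whether $n\log n$ can be beaten when such node and arc costs are placed on an arbitrary tree.
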